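# Continuous kernels for second order KKT-invex problems: the exact number of directions

Claude

*Autonomous unpublished manuscript*

**Abstract** Under a constraint qualification, second order KKT-invexity characterizes the infinite programming problems whose second order stationary points are global minimizers. Its kernel uses one critical direction and may be discontinuous. We determine how many directions a continuous kernel needs. For analytic problems whose only constraints are regular equalities leaving $n$ degrees of freedom, the worst case is exactly $\lfloor(\sqrt{8n+17}-3)/2\rfloor$. With infinitely many degrees of freedom, no finite number suffices in general. For regular analytic problems with finitely many degrees of freedom and inequality constraints, we obtain exact bounds for continuity away from the minimizers. These require the critical cones at nonoptimal stationary points to be subspaces of locally constant dimension, and that requirement cannot be dropped.

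**Keywords** Infinite programming · Generalized convexity · Second order conditions · Continuous selections · Rank reduction

## 1 Introduction

We are concerned with the problem

$$
\begin{aligned}
&\text{minimize } f(x)\\
&\text{subject to } g_\alpha(x)\le 0,\ \alpha\in A,\qquad h_\beta(x)=0,\ \beta\in B,
\end{aligned}\tag{IP}
$$

where $X$ is a real Banach space, $f,g_\alpha,h_\beta:X\to\mathbb R$, and the index sets $A$ and $B$ are compact Hausdorff spaces, possibly empty.

Invexity, due to Hanson [8], replaces the difference $y-x$ in the gradient inequality by a map $\eta(x,y)$, the kernel. Martin [12] adapted it so as to characterize the finite programs whose Karush–Kuhn–Tucker (KKT) solutions are all optimal. Ivanov [9] did the same for second order KKT solutions, by adding to the kernel a critical direction $d(x,y)$ and a weight $\omega(x,y)\ge0$. De Oliveira, dos Santos, Osuna-Gómez and Rojas-Medar [15, Theorem 4] extended Ivanov's theorem to (IP).

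These proofs choose the kernel separately at each point, so they give it no regularity. The continuity of first order kernels was examined by Smart [17], and explicit first order kernels are constructed by Nishioka [14]. For directions of negative curvature, the closest result we know is that of Kontogiannis, Panageas and Pollatos [10, Appendix A]. They exhibit a cubic in two variables for which an approximate lowest unit eigenvector of the Hessian cannot be chosen continuously. They also point out that their obstruction is one of sign: in their example the tensor $d\otimes d$ is continuous.

We ask how far the theorem of [15] can be improved in this respect. The direction and the weight enter its inequalities only through $\omega\,d\otimes d$. We therefore require continuity only of this tensor and of $\eta$, and we allow a sum of $r$ such tensors. We call $r$ the *width* of the kernel. Put

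$$
r(n)=\Big\lfloor \frac{\sqrt{8n+17}-3}{2}\Big\rfloor,\qquad
\kappa(\ell)=\Big\lfloor \frac{\sqrt{8\ell+9}-1}{2}\Big\rfloor .
$$

Thus $r(n)$ is the largest integer $k$ with $k(k+3)/2-1\le n$, and $\kappa(\ell)$ is the largest with $k(k+1)/2-1\le\ell$. For analytic second order KKT-invex problems we prove the following.

* Suppose that the only constraints are regular equalities leaving $n$ degrees of freedom. Then there is a continuous kernel of width $r(n)$. For every $n$, an objective of degree at most three on a compact feasible set shows that $r(n)$ cannot be lowered (Theorems 1 and 3). In particular, one direction always suffices if and only if $n\le3$.
* Suppose that inequalities are also present and that (R1)–(R3) of Sect. 2 hold. Let the nonoptimal KKT solutions form a set of dimension at most $m$. Then width $m+1$ suffices for continuity away from the minimizers. If $A$ is finite and the multiplier sets at those solutions have dimension at most $q$, then width $\min\{m+1,\kappa(m+q)\}$ suffices. Both bounds are attained (Theorems 2 and 4).
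* With infinitely many degrees of freedom, or with one inequality violating (R3), there may be no continuous kernel of any finite width (Examples 1 and 2).

The upper bounds rest on a parametric form of the rank bound of Barvinok [4] and Pataki [16], given in Lemma 2. Its proof uses the crossing rule of von Neumann and Wigner [13]. The use of a generic perturbation to force low rank is familiar from semidefinite programming [1]. Local descent data are glued by partitions of unity, as in Artstein [2]. The lower bounds come from Brouwer's theorem.

Section 2 contains the definitions and hypotheses. Continuous kernels are constructed in Sect. 3, and the matching lower bounds and the two examples are given in Sect. 4.

## 2 Preliminaries

Define $G(x)(\alpha)=g_\alpha(x)$ and $H(x)(\beta)=h_\beta(x)$. Throughout, $f$, $G:X\to C(A)$ and $H:X\to C(B)$ are real analytic. We write $F$ for the feasible set and $A(x)$ for the set of active indices at $x\in F$. As in [15], the critical cone is

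$$
D(x)=\{d\in X: f'(x)d\le0,\ \ g'_\alpha(x)d\le0\ (\alpha\in A),\ \ H'(x)d=0\}.
$$

A point $x\in F$ is a *KKT solution* if there are a positive Radon measure $\mu$ on $A(x)$ and a signed Radon measure $\nu$ on $B$ such that

$$
f'(x)+\int g'_\alpha(x)\,\mu(d\alpha)+\int h'_\beta(x)\,\nu(d\beta)=0 .
$$

The set of such $\mu$ is denoted by $\Lambda(x)$. We put

$$
U=\{x\in F: f(x)>\inf\nolimits_F f\},\qquad \Sigma=\{x\in U:\Lambda(x)\ne\emptyset\}.
$$

For $Q=\sum_i d_i\otimes d_i$ and a bilinear map $b$, write $b[Q]=\sum_i b(d_i,d_i)$. For a function $\varphi$ on $X$, set

$$
J\varphi(x;\xi,Q)=\varphi'(x)\xi+\varphi''(x)[Q].
$$

**Definition 1** A *kernel of width $r$* is a pair of maps $\eta:F\times F\to X$ and $Q:F\times F\to X\otimes X$ with the following properties. Each $Q(x,y)$ has the form $\sum_{i=1}^r d_i\otimes d_i$, where the $d_i$ belong to $D(x)$ whenever $x$ is a KKT solution. Moreover, with $\eta=\eta(x,y)$ and $Q=Q(x,y)$,

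$$
f(y)-f(x)\ge Jf(x;\eta,Q),\tag{1}
$$

$$
Jg_\alpha(x;\eta,Q)\le0\ \ (\alpha\in A(x)),\qquad Jh_\beta(x;\eta,Q)=0\ \ (\beta\in B).\tag{2}
$$

The kernel is *continuous* on a set if $\eta$ and $Q$ are, where $X\otimes X$ carries the projective norm. The individual $d_i$ need not be continuous.

**Definition 2** (IP) is *second order KKT-invex* if it has a kernel of width one whose direction lies in $D(x)$ for every $x\in F$.

This is [15, Definition 7], with $\sqrt\omega\,d$ taken as the direction. Definition 1 asks for criticality only at KKT solutions, which makes our lower bounds stronger.

**Remark 1** Integrating (2) against multipliers and adding (1) shows that a kernel of any width certifies the optimality of a KKT solution at which the Hessian of one Lagrangian is nonnegative on $D(x)$. When the multipliers are unique, this covers every second order KKT solution in the sense of [15].

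Call $(\xi,Q)$ a *descent pair* at $x$ if it satisfies (2) and $Jf(x;\xi,Q)<0$. Call it *strict* if the inequalities in (2) are strict. A kernel supplies a descent pair at $x$ whenever $f(y)<f(x)$. Conversely, given descent pairs $(\xi(x),Q(x))$ for all $x\in U$, the formula

$$
(\eta,Q)(x,y)=\frac{\max\{f(x)-f(y),0\}}{|Jf(x;\xi(x),Q(x))|}\,\big(\xi(x),Q(x)\big),\qquad x\in U,\tag{3}
$$

extended by zero for $x\notin U$, satisfies (1) and (2). Hence (IP) is second order KKT-invex exactly when every $x\in U$ has a descent pair $(\xi,d\otimes d)$ with $d\in D(x)$; compare [15, Proposition 3].

The upper bounds use the following hypotheses.

* **(R1)** At every point of $M=H^{-1}(0)$, the operator $H'(x)$ is onto and its null space has finite dimension $n\ge1$.
* **(R2)** For every $x\in F$ there is $z\in\ker H'(x)$ with $g'_\alpha(x)z<0$ for all $\alpha\in A(x)$.
* **(R3)** For $x\in\Sigma$, the cone $D(x)$ is a linear subspace whose dimension is locally constant on $\Sigma$.

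If $A=\emptyset$, then (R1) implies (R2) and (R3).

Under (R1), $M$ is an analytic submanifold of dimension $n$, with $T_xM=\ker H'(x)$. Our constructions are made on each component separately. We may therefore treat $M$ as second countable and embed it smoothly in some $\mathbb R^N$, with $N$ as large as needed. This gives $M$ a Riemannian metric, with Hessian $\nabla^2$. It also identifies symmetric tensors on $T_xM$ with symmetric $N\times N$ matrices whose range lies in $T_xM$.

If $\gamma$ is the geodesic with $\gamma(0)=x$ and $\gamma'(0)=u$, let $\mathrm{II}_x(u,u)=\gamma''(0)$, computed in $X$. Differentiating $\varphi\circ\gamma$ twice gives, for tangent $\zeta$ and $Q$,

$$
J\varphi(x;\zeta+\mathrm{II}_x[Q],Q)=\varphi'(x)\zeta+\nabla^2\varphi(x)[Q].\tag{4}
$$

The right side vanishes for $\varphi=h_\beta$. So, for tangent $Q$, the equalities in (2) hold exactly for the vectors $\zeta+\mathrm{II}_x[Q]$ with $\zeta\in T_xM$. We describe such pairs by $(\zeta,Q)$.

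Since $H'(x)$ is onto, a positive measure $\mu$ on $A(x)$ belongs to $\Lambda(x)$ exactly when $f'(x)+\int g'_\alpha(x)\,\mu(d\alpha)$ vanishes on $T_xM$. We put

$$
\mathcal H(x,\mu)=\nabla^2f(x)+\int\nabla^2g_\alpha(x)\,\mu(d\alpha).
$$

The next observation explains why we do not ask for continuity of the direction itself.

**Proposition 1** *Let $A=\emptyset$ and assume (R1). If the direction $d(x,y)$ in Definition 2 is continuous in $x$ for each $y$, then every KKT solution is optimal.*

*Proof* Suppose that $x\in\Sigma$. Take $y\in F$ with $f(y)<f(x)$ and put $\bar d=d(x,y)$. By (1) and (4), $\nabla^2f(x)(\bar d,\bar d)<0$. Along the geodesic with $\gamma(0)=x$ and $\gamma'(0)=-\bar d$,

$$
f'(\gamma(t))\,d(\gamma(t),y)=-t\,\nabla^2f(x)(\bar d,\bar d)+o(t).
$$

This is positive for small $t>0$, which contradicts $d(\gamma(t),y)\in D(\gamma(t))$. □

We denote the symmetric $k\times k$ matrices by $\mathbb S^k$, with Frobenius inner product $\langle\cdot,\cdot\rangle$, Frobenius norm $|\cdot|$ and operator norm $\|\cdot\|$. Eigenvalues are ordered as $\lambda_1\le\lambda_2\le\cdots$, and $S_+$ is the positive part of $S$.

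## 3 Upper bounds

### 3.1 Reduction to the stationary points

**Lemma 1** *Assume (R1) and (R2). Let $x\in F$ and let $Q$ be a positive semidefinite tensor on $T_xM$.*

(i) *If $(\zeta,Q)$ is a descent pair at $x$, then $\mathcal H(x,\mu)[Q]<0$ for all $\mu\in\Lambda(x)$.*

(ii) *If $\mathcal H(x,\mu)[Q]<0$ for all $\mu\in\Lambda(x)$, then $(\zeta,Q)$ is a strict descent pair for some $\zeta$. This includes the case $\Lambda(x)=\emptyset$.*

(iii) *A continuous field of tangent pairs that is a strict descent pair at $x$ is one at all nearby feasible points.*

*Proof* For (i), integrate the constraint inequalities against $\mu$, add the inequality for $f$, and use (4).

For (ii), consider the affine subspace of $\mathbb R\times C(A(x))$ formed by the elements

$$
\big(f'(x)\zeta+\nabla^2f(x)[Q],\ \ \alpha\mapsto g'_\alpha(x)\zeta+\nabla^2g_\alpha(x)[Q]\big),\qquad\zeta\in T_xM .
$$

Suppose that it misses the open cone of strictly negative elements. Separation gives a nonzero pair $(\lambda,\mu)\ge0$ that is nonnegative on the subspace, and hence vanishes on its linear part. By (R2), $\lambda>0$, so we may take $\lambda=1$. Then $\mu\in\Lambda(x)$ and $\mathcal H(x,\mu)[Q]\ge0$, a contradiction.

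For (iii), the pairs $(x',\alpha)$ for which $\alpha$ is active and the strict inequality fails form a closed set. Its projection along the compact space $A$ is closed and misses $x$. The inequality for $f$ persists by continuity. □

Taking $Q=0$ in Lemma 1 shows that $\Sigma$ is closed in $U$.

**Proposition 2** *Assume (R1)–(R3). Let $Q_0:\Sigma\to\mathbb S^N$ be continuous. Suppose that each $Q_0(x)$ is positive semidefinite, has rank at most $r$ and range in $D(x)$, and satisfies $\mathcal H(x,\mu)[Q_0(x)]<0$ for all $\mu\in\Lambda(x)$. Then (IP) has a kernel of width $r$ that is continuous on $U\times F$. If $A=\emptyset$, the kernel can be taken continuous on $F\times F$, with directions in $D(x)$ for every $x\in F$.*

*Proof* Take $N>r$. Extend $Q_0$ to $U$ by Tietze's theorem, and multiply on both sides by the orthogonal projection onto $T_xM$. Then apply the map

$$
S\mapsto\big(S-\max\{0,\lambda_{N-r}(S)\}\,I\big)_+ .
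$$

This map is continuous and does not enlarge ranges. It takes values in the positive semidefinite matrices of rank at most $r$, and it fixes those matrices. We obtain a continuous tangent extension $Q$ of $Q_0$ with rank at most $r$.

By Lemma 1(ii) and (iii), each point of $U$ has a neighbourhood on which some continuous field $\zeta$ makes $(\zeta,Q)$ a strict descent pair. This condition is convex in $\zeta$, so a partition of unity gives such a field on all of $U$. Formula (3) now yields the kernel. On $\Sigma$ the directions are critical, because $D(x)$ is a subspace containing the range of $Q(x)$.

Let $A=\emptyset$, and put $f_*=\inf_Ff$. By the Łojasiewicz inequality [11], each minimizer has a neighbourhood in $M$ on which

$$
|\nabla f|\ge c\,(f-f_*)^\theta\qquad\text{for some }c>0,\ \theta\in(0,1).
$$

Hence $\Sigma$ is closed in $M$. Choose a continuous $\chi:M\to[0,1]$ equal to one near $\Sigma$ and to zero near the minimizers. Replace $(\zeta,Q)$ by the descent pair $\chi\,(\zeta,Q)+(1-\chi)(-\nabla f,0)$.

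Near a minimizer, the kernel (3) then has $Q=0$ and

$$
|\eta|\le (f-f_*)/|\nabla f|\le c^{-1}(f-f_*)^{1-\theta}.
$$

It is therefore continuous on $F\times F$. Finally, every tangent direction belongs to $D(x)$ after a possible change of sign. □

### 3.2 Continuous rank reduction

**Lemma 2** *Let $Z\subset\mathbb R^N$, and let $\Lambda:Z\rightrightarrows\mathbb R^p$ be upper semicontinuous with nonempty compact convex values. Let*

$$
L(x,\mu)=L_0(x)+\sum_{i=1}^p\mu_iL_i(x),
$$

*where the maps $L_i:Z\to\mathbb S^N$ are continuous. Suppose that $\lambda_1(L(x,\mu))<0$ on the graph of $\Lambda$.*

*Fix $2\le k\le N$, and let $\Gamma_k$ be the part of the graph where $\lambda_k(L(x,\mu))<0$. Suppose that $\Gamma_k$ is empty or has Hausdorff dimension less than $k(k+1)/2-1$. Then there is a continuous map $Q:Z\to\mathbb S^N$, with positive semidefinite values of rank less than $k$, such that*

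$$
\langle L(x,\mu),Q(x)\rangle<0\qquad\text{for all }x\in Z,\ \mu\in\Lambda(x).
$$

*Proof* *Step 1: opening a spectral gap.* The function $x\mapsto\max_{\mu\in\Lambda(x)}\lambda_1(L(x,\mu))$ is negative and upper semicontinuous, and $\Lambda$ is locally bounded. Partitions of unity therefore give a locally Lipschitz function $\varepsilon:Z\to(0,\infty)$ and a map $\tilde L$, affine in $\mu$ with locally Lipschitz coefficients, such that

$$
\lambda_1(L(x,\mu))<-5\varepsilon(x),\qquad\|\tilde L(x,\mu)-L(x,\mu)\|\le\varepsilon(x)
$$

on the graph of $\Lambda$.

Let $\mathcal B\subset\mathbb S^N$ be the set of matrices having an eigenvalue of multiplicity at least $k$. It is a finite union of manifolds of codimension at least $k(k+1)/2-1$ [13]. Hence the image of $\Gamma_k\times\mathcal B$ under the locally Lipschitz map

$$
(x,\mu,S)\mapsto\big(S-\tilde L(x,\mu)\big)/\varepsilon(x)
$$

has Hausdorff dimension less than $\dim\mathbb S^N$. Choose $C$ outside this image with $\|C\|\le1$, and put $K(x,\mu)=\tilde L(x,\mu)+\varepsilon(x)C$. On the graph of $\Lambda$ we have $\|K-L\|\le2\varepsilon$ and

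$$
\lambda_1(K)<-3\varepsilon,\qquad\lambda_1(K)<\lambda_k(K).\tag{5}
$$

The second inequality holds on $\Gamma_k$ by the choice of $C$. On the rest of the graph it holds because $\lambda_k(K)\ge-2\varepsilon$.

*Step 2: a continuous enlargement of $\Lambda$.* We use a standard device for upper semicontinuous maps; compare [3]. Let $O\subset Z\times\mathbb R^p$ be the open set on which (5) holds. For each $z\in Z$, choose a compact convex neighbourhood $C_z$ of $\Lambda(z)$ and an open set $V_z\ni z$ with

$$
\Lambda(V_z)\subset C_z,\qquad V_z\times C_z\subset O .
$$

Since $Z$ is a metric space, it has a locally finite open cover $(W_i)$ such that, for each $x$, all the $W_i$ containing $x$ lie in a single $V_z$. Take a subordinate partition of unity $(\psi_i)$ and put

$$
\tilde\Lambda(x)=\sum_i\psi_i(x)\,\overline{\operatorname{conv}}\,\Lambda(W_i).
$$

This map has compact convex values and is continuous in the Hausdorff metric. With $z$ as above, $\Lambda(x)\subset\tilde\Lambda(x)\subset C_z$. Thus (5) holds on the graph of $\tilde\Lambda$.

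*Step 3: the selection.* Choose a continuous function $\delta$ with $0<\delta\le\varepsilon$ and

$$
2\delta(x)<\min_{\mu\in\tilde\Lambda(x)}\big[\lambda_k(K(x,\mu))-\lambda_1(K(x,\mu))\big].
$$

Let $\Delta$ be the set of positive semidefinite matrices of trace one. Define $Q(x)$ as the minimizer over $\Delta$ of

$$
Q\mapsto\max_{\mu\in\tilde\Lambda(x)}\langle K(x,\mu),Q\rangle+\delta(x)|Q|^2 .
$$

This function is strictly convex in $Q$ and jointly continuous in $(x,Q)$. So $Q(x)$ is unique and depends continuously on $x$.

By the minimax theorem there is $\mu^*\in\tilde\Lambda(x)$ that attains the maximum at $Q(x)$ and has the following property: with $K^*=K(x,\mu^*)$, the matrix $Q(x)$ minimizes $\langle K^*,Q\rangle+\delta|Q|^2$ over $\Delta$. Therefore

$$
Q(x)=\frac{(\tau I-K^*)_+}{2\delta},
$$

where $\tau$ is determined by the trace condition. That condition gives $\tau\le\lambda_1(K^*)+2\delta<\lambda_k(K^*)$, so $\operatorname{rank}Q(x)<k$.

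Comparison with the projection onto a lowest eigenvector of $K^*$ gives $\langle K^*,Q(x)\rangle\le\lambda_1(K^*)+\delta<-2\varepsilon$. For $\mu\in\Lambda(x)$ it follows that

$$
\langle L(x,\mu),Q(x)\rangle\le\langle K(x,\mu),Q(x)\rangle+2\varepsilon\le\langle K^*,Q(x)\rangle+2\varepsilon<0 .\qquad\square
$$

### 3.3 Existence of continuous kernels

**Theorem 1** *Let $A=\emptyset$, assume (R1), and suppose that (IP) is second order KKT-invex. Then (IP) has a kernel of width $r(n)$ that is continuous on $F\times F$ and whose directions lie in $D(x)$ for every $x\in F$.*

*Proof* Put $k=r(n)+1$. We apply Lemma 2 with $Z=\Sigma$, $p=0$ and $L=\nabla^2f$. By invexity and Lemma 1(i), $\lambda_1(L)<0$ on $\Sigma$.

At a point of $\Gamma_k$, choose local coordinates in which the Hessian is diagonal with its first $k$ entries negative. The equations $\partial_1f=\dots=\partial_kf=0$ have independent differentials there. They define a submanifold of dimension $n-k$ that contains all nearby points of $\Sigma$. Hence $\Gamma_k$ is empty or has Hausdorff dimension at most $n-k$. By the definition of $r(n)$, we have $n-k<k(k+1)/2-1$.

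Let $Q$ be given by Lemma 2, and let $P(x)$ be the orthogonal projection onto $T_xM=D(x)$. Then $Q_0=PQP$ satisfies the assumptions of Proposition 2 with $r=r(n)$. □

**Theorem 2** *Assume (R1)–(R3), and suppose that (IP) is second order KKT-invex. Let $\Sigma$ have covering dimension at most $m$.*

(i) *There is a kernel of width $m+1$ that is continuous on $U\times F$.*

(ii) *If $A$ is finite and $\dim\Lambda(x)\le q$ for all $x\in\Sigma$, there is such a kernel of width $\min\{m+1,\kappa(m+q)\}$.*

*Proof* The map $D$ has closed graph. By (R3), the orthogonal projection $P(x)$ of $\mathbb R^N$ onto $D(x)$ is therefore continuous on $\Sigma$. By invexity and Lemma 1(i), for each $z\in\Sigma$ there is $d_z\in D(z)$ with

$$
\mathcal H(z,\mu)(d_z,d_z)<0\qquad\text{for all }\mu\in\Lambda(z).\tag{6}
$$

(i) By Lemma 1, inequality (6) persists for the direction $P(x)d_z$ and all $\mu\in\Lambda(x)$, as long as $x$ stays in some neighbourhood $V_z$ of $z$ in $\Sigma$. The cover $(V_z)$ has a locally finite open refinement $(W_i)$ in which no point belongs to more than $m+1$ sets [7]. Choose $z_i$ with $W_i\subset V_{z_i}$, and a partition of unity $(\psi_i)$ subordinate to $(W_i)$. Proposition 2 applies to

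$$
Q_0(x)=\sum_i\psi_i(x)\,P(x)d_{z_i}\otimes P(x)d_{z_i}.
$$

(ii) In view of (i), it suffices to obtain width $\kappa(m+q)$. The map $\Lambda:\Sigma\rightrightarrows\mathbb R^A$ has closed graph and convex values. It is locally bounded, as one sees by evaluating the multiplier equation on a continuous extension of the vector in (R2). Hence it is upper semicontinuous with compact values.

Over a compact box in an analytic chart of $M$, the graph of $\Lambda$ is described by finitely many equations and inequalities that are analytic in $x$ and affine in $\mu$. It is thus definable in the o-minimal structure $\mathbb R_{\mathrm{an}}$. We use two standard facts [5, 6]. First, the covering, Hausdorff and o-minimal dimensions of a definable set agree. Second, a definable set has dimension at most $m+q$ if its projection has dimension at most $m$ and its fibres have dimension at most $q$. Countably many boxes cover $M$, so the graph has Hausdorff dimension at most $m+q$.

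Put $k=\kappa(m+q)+1$, so that $m+q<k(k+1)/2-1$. By (6), Lemma 2 applies to $L(x,\mu)=P(x)\mathcal H(x,\mu)P(x)$. If $Q$ is the resulting map, Proposition 2 applies to $Q_0=PQP$. □

**Remark 2** If the nonoptimal KKT solutions are isolated, Theorem 2 gives width one. Under (R1)–(R3), several directions are thus needed only when such solutions come in families.

## 4 Lower bounds

For $S\in\mathbb S^k$, let $S^0=S-(\operatorname{tr}S/k)I$, and let $\mathbb S^k_0$ be the space of traceless symmetric matrices. Its dimension is $k(k+1)/2-1$. For $v\in\mathbb R^k$,

$$
|(vv^T)^0|=c_k|v|^2,\qquad c_k=\sqrt{1-1/k}.
$$

If $E$ is a subspace of $\mathbb S^k_0$, we write $E^\perp$ for its orthogonal complement in $\mathbb S^k_0$, and $\Pi_E$ for the orthogonal projection of $\mathbb S^k$ onto $E$.

**Lemma 3** *Let $W$ be a continuous map from the closed unit ball of $E$ to $\mathbb S^k$. Suppose that*

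$$
k\,\langle a+b,W(a)\rangle<\operatorname{tr}W(a)\tag{7}
$$

*for all $a\in E$ and $b\in E^\perp$ with $|a|\le1$ and $|b|\le1$. Then $W(a)$ has rank $k$ for some $a$.*

*Proof* Send $a$ to the point of the ball nearest to $a+\Pi_EW(a)$. By Brouwer's theorem this map has a fixed point $a$. At that point, either $\Pi_EW(a)=0$, or $|a|=1$ and $\Pi_EW(a)$ is a positive multiple of $a$. In both cases $\langle a,W(a)\rangle=|\Pi_EW(a)|$.

Choose $b$ with $\langle b,W(a)\rangle=|\Pi_{E^\perp}W(a)|$. Then (7) gives

$$
\|W(a)^0\|\le|\Pi_EW(a)|+|\Pi_{E^\perp}W(a)|<\operatorname{tr}W(a)/k .
$$

Hence $W(a)$ is positive definite. □

All the problems below have polynomial data. They also satisfy the constraint qualification CQ($d$) of [15] at every feasible point and for every $d$. That is, $H'(x)$ is onto and some $z$ satisfies $Jg_\alpha(x;z,d\otimes d)<0$ for all $\alpha\in A$ and $Jh_\beta(x;z,d\otimes d)=0$ for all $\beta\in B$. So they fall within the scope of [15, Theorem 4].

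### 4.1 Equality constraints

**Theorem 3** *For every $n\ge1$ there is a second order KKT-invex problem with $A=\emptyset$ that satisfies (R1) and has the following properties. Its objective has degree at most three, it has at most two quadratic constraints, and its feasible set is compact. If $y$ is optimal, every kernel for which $Q(\cdot,y)$ is continuous on $\Sigma$ has width at least $r(n)$.*

*Proof* If $r(n)=1$, take a nonzero linear function on the $n$-sphere. Its maximum point is the only point of $\Sigma$. The Hessian is negative definite there, and $Q$ cannot vanish there.

Let $k=r(n)\ge2$ and $l=n-k+1-\dim\mathbb S^k_0$, so that $l\ge1$. In the variables $a\in\mathbb S^k_0$, $a'\in\mathbb R^l$, $v\in\mathbb R^k$ and $v'\in\mathbb R$, consider

$$
\begin{aligned}
&\text{minimize } f=v^T(ka-I)v\\
&\text{subject to } |a|^2+|a'|^2=1,\qquad|v|^2+v'^2=1 .
\end{aligned}
$$

The feasible set is the product of spheres $S^{n-k}\times S^k$, and (R1) holds. On it, $f\ge-(kc_k+1)|v|^2\ge-(kc_k+1)$.

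By (4), invexity amounts to the optimality of every stationary point of $f|_F$ at which the Hessian is positive semidefinite. Consider such a point. If $v=0$, the Hessian in the directions of $v$ is $2(ka-I)$, which has negative trace. So $v\ne0$.

For fixed $v\neq0$, the objective is a nonconstant affine function of $(a,a')$. The first and second order conditions force $(a,a')$ to be its minimizer on the first sphere. Thus $f=-(kc_k+1)|v|^2$. If $v'\ne0$, we could lengthen $v$ along the second sphere and decrease $f$ to first order. Hence $|v|=1$ and the point is optimal.

Now fix a unit vector $e\in\mathbb R^l$. For $|a|\le1$, let

$$
x(a)=\big(a,\sqrt{1-|a|^2}\,e,\,0,\,1\big).
$$

At this point $f=0$ and $f'=0$, so $x(a)\in\Sigma$. The only nonzero block of $f''$ is the $v$-block, which equals $2(ka-I)$. Let $W(a)$ be the $v$-block of $Q(x(a),y)$. Then (1) gives

$$
2\langle ka-I,W(a)\rangle\le f(y)<0 .
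$$

Lemma 3, with $E=\mathbb S^k_0$, gives a point at which $W(a)$ has rank $k$. The width is therefore at least $k$. □

The first case with $r(n)=2$ is a cubic on $S^2\times S^2$. For this problem the tensor $\omega\,d\otimes d$ in [15, Definition 7] cannot be continuous, however $\eta$ is chosen.

The next example shows that finite dimensionality in (R1) cannot be dropped.

**Example 1** Let $X$ consist of the pairs $(p,v)$, where $p\in C([0,1]^2)$ is symmetric and $v\in C([0,1])$. Consider

$$
\begin{aligned}
&\text{minimize } f(p,v)=\Big(1+\int_0^1\!\!\int_0^1p(s,t)v(s)v(t)\,ds\,dt\Big)^2\\
&\text{subject to } \int_0^1p(t,t)\,dt=-1 .
\end{aligned}
$$

For every feasible $p$ there is $t$ with $p(t,t)<0$. A bump function $u$ near $t$ makes the quadratic form of $p$ negative. Scaling $u$ shows that the optimal value is zero and is attained.

At a nonoptimal KKT solution, the measure $v(s)v(t)\,ds\,dt$ must be a multiple of a measure carried by the diagonal. Hence $v=0$. At $(p,0)$, the direction $d=(0,u)$ is critical and $(0,d\otimes d)$ is a descent pair. At points that are not KKT solutions there is a descent pair with $Q=0$. So the problem is second order KKT-invex.

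Fix $k$, and let $e_1,\dots,e_k$ be continuous functions that are orthonormal in $L^2$. For $a\in\mathbb S^k_0$, put

$$
p_a(s,t)=\sum_{i,j}(a-I/k)_{ij}\,e_i(s)e_j(t).
$$

The point $(p_a,0)$ is feasible, with $f=1$ and $f'=0$. Let $y$ be optimal, and let $W(a)$ be the image of $Q((p_a,0),y)$ induced by the map $(p,v)\mapsto(\int ve_i)_{i\le k}$. Inequality (1) reads $4\langle a-I/k,W(a)\rangle\le-1$.

If $Q(\cdot,y)$ is continuous on $\Sigma$, Lemma 3 shows that the width is at least $k$. Since $k$ is arbitrary, this problem has no continuous kernel of finite width.

### 4.2 Inequality constraints

**Theorem 4** *For all integers $m,q\ge0$ there is a second order KKT-invex problem with a linear objective and finitely many inequality constraints of degree at most three, with the following properties. It satisfies (R1)–(R3), $\dim\Sigma\le m$, and $\dim\Lambda(x)\le q$ on $\Sigma$. It has optimal solutions. If $y$ is optimal, every kernel for which $Q(\cdot,y)$ is continuous on $\Sigma$ has width at least $\min\{m+1,\kappa(m+q)\}$.*

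*Proof* Put $k=\min\{m+1,\kappa(m+q)\}$. Then $k-1\le m$ and $\dim\mathbb S^k_0\le m+q$. So there is a subspace $E\subset\mathbb S^k_0$ that contains all traceless diagonal matrices and satisfies

$$
\dim E\le m,\qquad q':=\dim E^\perp\le q .
$$

Every matrix in $E^\perp$ has zero diagonal. Choose $b_0,\dots,b_{q'}\in E^\perp$ whose convex hull contains the unit ball of $E^\perp$. For $a\in E$ and $v\in\mathbb R^k$, set

$$
\varphi_j(a,v)=v^T(ka+kb_j-I)v,\qquad\varphi=\max_j\varphi_j .
$$

In the variables $(a,v,z)\in E\times\mathbb R^k\times\mathbb R$, consider

$$
\begin{aligned}
&\text{minimize } z\\
&\text{subject to } \varphi_j(a,v)-z\le0\quad(0\le j\le q'),\qquad-1-z\le0 .
\end{aligned}
$$

Increasing $z$ decreases every constraint, which gives (R2) and CQ($d$). Each $a\in E$ has a diagonal entry $a_{ii}\le0$. For the corresponding basis vector $e_i$,

$$
\varphi_j(a,e_i)=ka_{ii}-1\le-1\qquad\text{for all }j.\tag{8}
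$$

In particular, the optimal value is $-1$ and is attained.

Let $(a,v,z)$ be feasible with $z>-1$. There are four cases.

* If $z>\varphi$, no constraint is active, and we can decrease $z$.
* If $z=\varphi\ne0$, the direction $(0,-\operatorname{sign}(z)v,-|z|)$ decreases the objective and every active constraint to first order.
* If $z=\varphi=0$ and $v\ne0$, then $k\ge2$, because $\varphi=-v^2$ when $k=1$. Moreover $\Pi_E(vv^T)\ne0$, since otherwise $\varphi\ge(kc_k-1)|v|^2>0$. Moving $a$ in the direction $-\Pi_E(vv^T)$ decreases all the $\varphi_j$ at the same positive rate, so $z$ can be decreased as well.
* If $z=\varphi=0$ and $v=0$, all the gradients $\varphi_j'$ vanish, and the point is a KKT solution.

The first three cases provide descent pairs with $Q=0$. Thus $\Sigma=E\times\{0\}\times\{0\}$. On $\Sigma$, the critical cone is the fixed hyperplane $\{d_z=0\}$, and $\Lambda(x)$ is a simplex of dimension $q'$. By (8), the vector $\xi=(0,0,-1)$ and the critical direction $d=(0,e_i,0)$ form a descent pair $(\xi,d\otimes d)$. So the problem is second order KKT-invex and satisfies (R1)–(R3).

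Let $W(a)$ be the $v$-block of $Q((a,0,0),y)$. Inequalities (1) and (2) give

$$
\eta_z\le-1,\qquad2\langle ka+kb_j-I,W(a)\rangle\le\eta_z\quad\text{for all }j .
$$

Taking convex combinations over $j$ yields (7). By Lemma 3, the width is at least $k$. □

**Remark 3** For $q=m(m+1)/2$ we get $k=m+1$, so Theorem 2(i) is sharp as well. The problem then has $2k$ variables and needs $k$ directions. With equality constraints alone, Theorem 1 would require only about $2\sqrt k$ directions for that many degrees of freedom.

The last example shows that (R3) cannot be dropped, even when the multipliers are unique.

**Example 2** On $\mathbb R^3$, put $\varphi(a,v,w)=av-v^2-a^2w^2$ and consider

$$
\text{minimize } f=(1+\varphi)^2\qquad\text{subject to }-v\le0 .
$$

The point $y=(0,1,0)$ is optimal, with value zero. At a nonoptimal KKT solution, the derivatives $\varphi_w=-2a^2w$ and $\varphi_a=v-2aw^2$ vanish. Hence $aw=0$ and $v=0$, and the multiplier is $2a\ge0$. Therefore

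$$
\Sigma=\{(a,0,0):a>0\}\cup\{(0,0,w):w\in\mathbb R\}.
$$

On the first set, $d=(0,0,1)$ is critical and $f''(d,d)=-4a^2$. On the second, $d=(0,1,0)$ is critical and $f''(d,d)=-4$. In both cases $(0,d\otimes d)$ is a descent pair. Lemma 1(ii) handles the remaining points of $U$, so the problem is second order KKT-invex.

At $(a,0,0)$ with $a>0$, every critical direction has $d_v=0$. For a kernel of any width, the entries $Q_{av}$ and $Q_{vv}$ of $Q(\cdot,y)$ thus vanish along this ray. If $Q(\cdot,y)$ is continuous on $\Sigma$, they also vanish at the origin. But at the origin $f=1$, $f'=0$ and $f''[Q]=4(Q_{av}-Q_{vv})$, so (1) becomes $-1\ge0$. Hence this problem has no continuous kernel of any width.
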